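\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Dl}{\mathbf{\Delta}_l}
\newcommand{\Dt}{\mathbf{D}_2}
\newcommand{\bb}{\bar\beta}
\newcommand{\hb}{\hat{\bar\beta}}
\newcommand{\cJ}{\mathcal{J}}

\title{A Pathwise Proof of the Error Bounds for Sparse Skewed Two-Part Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse skewed two-part models estimate regression coefficients together with a pivotal point and two scales. She, Wu, Tao and Sinha bounded the error of this procedure under Orlicz-norm conditions on the effective noise. We give a short proof of their main theorem, in which all the noise is controlled pathwise by one random variable of mean at most five. Taking its expectation proves the theorem, and one use of Markov's inequality proves the companion high-probability bound. The argument needs neither a maximal inequality in Orlicz norm nor a comparison between Orlicz norms. It removes a growth assumption and gives explicit constants. Like the original proof, it bounds the sum of a generalized Bregman error and a squared error. The original statement displays their maximum, and that version follows whenever the Bregman error is nonnegative. A correctly specified example shows that it is false in general.
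\end{abstract}

\noindent\textbf{Keywords}: two-part models; skewed data; effective noise; Orlicz norms; oracle inequalities; generalized Bregman functions.

\section{Introduction}

Outcomes such as medical costs combine a mass at zero with a skewed positive part. For these data, \citet{swts} proposed a two-part model whose continuous component has different scales on the two sides of an unknown pivotal point. A group penalty selects predictors for both parts, and a ridge penalty stabilizes the pivot and the scales. Their main result, Theorem 1, bounds the expected error for an arbitrary design. Their Theorem 2 gives a sparsity-dependent bound under a regularity condition. (Statements and numbering refer to the arXiv version.)

Both kinds of bound have a long history. Bounds free of design conditions are developed by \citet{lederer} and \citet{zhuang}, and sparsity bounds by \citet{bickel}, among others. \citet{she21} treat nonconvex losses through generalized Bregman functions. The usual first step is a ``basic inequality'' that compares the criterion at the estimator and at the truth \citep[Chapter 6]{bvdg}.

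Under general Orlicz tails, the remaining work is probabilistic. The proof in \citet{swts}, which is the only one we know of, first bounds the Orlicz norm of a maximum of $2p$ variables. It uses a modification of Lemma 2.2.2 of \citet{vdvw}, with the details omitted, and this requires a product growth condition on the Orlicz function. A comparison lemma with two cases then converts Orlicz norms into moments, one noise term at a time. The high-probability bound has a separate proof with several tail events.

These steps can be avoided by adding up the quantities that the assumptions already declare integrable. Bounding a maximum through a sum of values of an Orlicz function is the device behind the inequality of \citet{pisier}. Using such a sum as a pathwise bound is in the spirit of \citet{grr}. The deterministic steps, including the reduction to three scalar noises and the weight $\theta$ in Theorem \ref{th2}, follow \citet{swts}. This paper makes three contributions.

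\begin{enumerate}
\item We prove the main theorem from one \textbf{pathwise bound} and linearity of expectation. No outside result is invoked, and the growth condition is dropped.
\item We obtain the high-probability theorem from the same bound, on a single event.
\item We settle a discrepancy in the original main theorem. Its proof ends with a bound on a \emph{sum} of two errors, while its statement has their \emph{maximum}. We prove the first in full, deduce the second when the Bregman error is nonnegative, and show that the second can fail otherwise.
\end{enumerate}

\paragraph{Notations and symbols.}
We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a^+=a\vee0$, $a^-=(-a)\vee0$, and $\mathbb R_+=[0,\infty)$. The vector of $n$ ones is $1_n$, and $\bar X_k$ is column $k$ of $\bar X$. A vector $\bb=[\beta^T,b^T]^T\in\mathbb R^{2p}$ has groups $\bb_k=[\beta_k,b_k]^T$ and norm $\|\bb\|_{2,1}=\sum_{k\le p}\|\bb_k\|_2$, so that $\|\bb\|_1\le\sqrt2\|\bb\|_{2,1}$. Its restriction to the groups in $\cJ$ is $\bb_{\cJ}$.

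\section{Analysis of the Sparse Skewed Estimator}

\subsection{Preliminaries: Criterion and Effective Noise}

Let $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{N\times p}$ be fixed designs for a continuous response $y$ and a binary response $\mathcal Y$. With pivot $m$ and scales $\sigma,\nu>0$, put
\[
\bar X=\begin{bmatrix}X&0\\0&Z\end{bmatrix},\quad
\bar\eta=\bar X\bb,\quad \bar m=m1_n,\quad
\varsigma=\begin{bmatrix}1_n/\sigma\\1_n/\nu\end{bmatrix},\quad
\gamma=\begin{bmatrix}\bar m\\ \varsigma\end{bmatrix},\quad
\mu=\begin{bmatrix}\bar\eta\\ \gamma\end{bmatrix}.
\]
Given losses $\rho,\mathfrak L$, a distribution function $\Phi$, and $r=y-X\beta$, the two-part loss is
\begin{align}\label{loss}
\begin{split}
l(\mu)=\sum_{i=1}^n\Big\{&\rho\Big(\frac{r_i-m}{\sigma}+m\Big)1_{r_i\le m}
+\rho\Big(\frac{r_i-m}{\nu}+m\Big)1_{r_i>m}\\
&+\log\big[\sigma\Phi(m)+\nu\{1-\Phi(m)\}\big]\Big\}
+\sum_{i=1}^N\mathfrak L\big((Zb)_i;\mathcal Y_i\big).
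\end{split}
\end{align}
Here the $i$th term in braces is read as a function of the $i$th copies of $m$, $1/\sigma$ and $1/\nu$ in $\gamma$. The theorems below hold for any random loss $l$ that is differentiable at the truth $\mu^*$. The estimator $(\hb,\hat\gamma)$ is any measurable global minimizer, over $(\bb,m,\sigma,\nu)$, of
\begin{align}\label{crit}
l(\mu)+\lambda\varrho\|\bb\|_{2,1}+\frac\tau2\|\gamma\|_2^2,
\end{align}
where $\tau,\varrho>0$ and $\varrho\ge\max_k\|\bar X_k\|_2$. The \emph{effective noises} $\epsilon_{\bar\eta},\epsilon_{\bar m},\epsilon_\varsigma$ are the three blocks of $-\nabla l(\mu^*)$. The errors of interest are
\begin{gather*}
\Dl(\mu,\mu^*)=l(\mu)-l(\mu^*)-\langle\nabla l(\mu^*),\mu-\mu^*\rangle,\qquad
\Dt(\gamma,\gamma^*)=\tfrac12\|\gamma-\gamma^*\|_2^2,\\
\Err=\Dl(\hat\mu,\mu^*)+\frac\tau2\Dt(\hat\gamma,\gamma^*).
\end{gather*}

Let $\psi,\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing, not identically zero, and zero at the origin. Set $\psi^{-1}(t)=\sup\{x:\psi(x)\le t\}$ and $\|Y\|_\psi=\inf\{t>0:\E\psi(|Y|/t)\le1\}$. For a random vector, $\|\epsilon\|_\psi\le\omega$ means that $\|\langle\epsilon,\alpha\rangle\|_\psi\le\omega\|\alpha\|_2$ for every $\alpha$. We assume throughout that
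\begin{align}\label{noise}
\|\epsilon_{\bar\eta}\|_\psi\le\omega_{\bar\eta},\qquad
\|\epsilon_{\bar m}\|_\psi\le\omega_{\bar m},\qquad
\|\epsilon_\varsigma\|_\varphi\le\omega_\varsigma
\end{align}
for some positive $\omega_{\bar\eta},\omega_{\bar m},\omega_\varsigma$. The noises need not be centered or independent.

\subsection{Nonasymptotic Error Bounds}

Define $v_\psi=\sup_{s\ge1}\{\psi^{-1}(s)\}^2/s$, and define $v_\varphi$ in the same way.

\begin{theorem}\label{th1}
Suppose that $\psi$ is convex and $v_\psi,v_\varphi<\infty$. Let $\lambda=A\|\bar X^T\epsilon_{\bar\eta}\|_\infty/\varrho$ with $A\ge\sqrt2$. Then $\E\,\Err^+\le6B$, where
\begin{align}\label{B}
B=2A\,\omega_{\bar\eta}\,\varrho\,\psi^{-1}(p)\|\bb^*\|_{2,1}
+\frac2\tau v_\psi\omega_{\bar m}^2+\frac4\tau v_\varphi\omega_\varsigma^2+2\tau\|\gamma^*\|_2^2 .
\end{align}
Moreover,
\begin{align}\label{max}
\E\big\{\Dl(\hat\mu,\mu^*)\vee\tau\Dt(\hat\gamma,\gamma^*)\big\}\le12B+2\,\E\,\Dl(\hat\mu,\mu^*)^- .
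\end{align}
\end{theorem}

The complete proof consists of Appendices \ref{basics} and \ref{pf1}.

\begin{remark}[\bf Comparison with the Original Assumptions]\label{rem1}
Theorem 1 of \citet{swts} assumes \eqref{noise} and the following:
\begin{enumerate}
\item[(i)] $\psi$ is convex, and $\psi(x)\psi(y)\le c_1\psi(c_0xy)$ for $x,y\ge c_2$;
\item[(ii)] $\{\psi^{-1}(t)\}^2$ is concave or is $\lesssim t$;
\item[(iii)] $\{\varphi^{-1}(t)\}^2$ is concave or is $\lesssim t$.
\end{enumerate}
Treating $A$ as a constant, it has the right-hand side
\begin{align}\label{orig}
c_\psi\omega_{\bar\eta}\varrho\,\psi^{-1}(p)\|\bb^*\|_{2,1}
+\frac1\tau\{\psi^{-1}(1)\}^2\omega_{\bar m}^2
+\frac1\tau\{\varphi^{-1}(1)\}^2\omega_\varsigma^2+\tau\|\gamma^*\|_2^2,
\end{align}
where $c_\psi=c_0M^2\psi^{-1}(1)$ and $M=1\vee c_1\vee2\psi(c_2)$. We check that $B$ is at most a constant multiple of \eqref{orig}.

For a nonnegative concave $h$, the ratio $h(s)/s$ is nonincreasing. The first option in (ii) therefore gives $v_\psi=\{\psi^{-1}(1)\}^2$. Under the second option $v_\psi$ is finite, and the two quantities differ by a factor depending only on $\psi$. The same holds for $\varphi$. (If $\varphi$ jumps at zero so that $\varphi^{-1}(1)=0$, the coefficient in \eqref{orig} is to be read as a positive constant depending on $\varphi$, as in the last line of the original proof.)

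Finally, $c_\psi\ge1$. Indeed, $x=\psi^{-1}(M)$ satisfies $x\ge c_2$ and $\psi(x)=M$, so (i) gives $\psi(c_0x^2)\ge M^2/c_1\ge\psi(x)>0$. Convexity then gives $1\le c_0x\le c_0M\psi^{-1}(1)\le c_\psi$.

Theorem \ref{th1} also covers $\psi(x)=x^2\log(e+x)$, which violates the product condition in (i).
\end{remark}

The same pathwise bound yields a rate in terms of the support $\cJ^*=\{k:\bb_k^*\ne0\}$ and its size $J^*$. Let
\[
R(s)=\frac2\tau\{\psi^{-1}(s)\}^2\omega_{\bar m}^2
+\frac4\tau\{\varphi^{-1}(s)\}^2\omega_\varsigma^2+2\tau\|\gamma^*\|_2^2 .
\]

\begin{theorem}\label{th2}
Suppose that, for some $\vartheta,K>0$ and all $\bb,\gamma$,
\begin{align}\label{reg}
(1+\vartheta)\lambda\varrho\|(\bb-\bb^*)_{\cJ^*}\|_{2,1}
\le\Dl(\mu,\mu^*)+\lambda\varrho\|(\bb-\bb^*)_{\cJ^{*C}}\|_{2,1}+K\lambda^2J^* .
\end{align}
Put $\theta=\vartheta/(2+\vartheta)$.

(a) If $s>0$ and $\theta\lambda\ge\sqrt2\,\omega_{\bar\eta}\psi^{-1}(ps)$, then $\Err\le\{K\lambda^2J^*+R(s)\}/\theta$ with probability at least $1-5/s$.

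(b) Let $\psi(x)=\exp(x^q)-1$ with $q>0$, and let $c=(\theta/\sqrt2)^q/3$. If $\lambda=A\omega_{\bar\eta}(\log p)^{1/q}$ with $A\ge c^{-1/q}$, then with probability at least $1-5p^{-cA^q}$,
\begin{align}\label{fast}
\Err\le\frac4\theta\Big[A^2(\log p)^{2/q}\Big(K\omega_{\bar\eta}^2J^*+\frac{\omega_{\bar m}^2}\tau\Big)
+\frac{\omega_\varsigma^2}\tau\{\varphi^{-1}(p^{A^q})\}^2+\tau\|\gamma^*\|_2^2\Big].
\end{align}
\end{theorem}

Part (b) has the assumptions, rate and probability of Theorem 2 in \citet{swts}. Neither part requires convexity, and \eqref{reg} is used only at the estimator.

\begin{remark}[\bf Sum vs.\ Maximum]\label{rem2}
The proofs in Appendices A.3 and A.4 of \citet{swts} bound the sum $\Err$, as ours do. The statements of their Theorems 1 and 2 have $\Dl\vee\tau\Dt$ on the left. Since $\Dl\le\Err$, the assertion about $\Dl$ always follows. If $\Dl(\hat\mu,\mu^*)\ge0$, then $\Dl\vee\tau\Dt\le2\Err$, and both statements follow as printed.

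However, \eqref{loss} is not convex, so $\Dl$ can be negative; see \citet{stadler} on the nonconvexity caused by an unknown scale. The assertion about $\tau\Dt$ alone can then fail.
\end{remark}

\begin{proposition}\label{prop}
(a) For every fixed $A>0$, there are correctly specified models with the loss \eqref{loss}, satisfying \eqref{noise} and (i)--(iii) with $\psi(x)=\varphi(x)=x^2$, in which \eqref{orig} is $O(\sqrt n)$ but $\E\,\tau\Dt(\hat\gamma,\gamma^*)\gtrsim n$ for $\lambda=A\|\bar X^T\epsilon_{\bar\eta}\|_\infty/\varrho$.

(b) For a general smooth loss $l$, the assumptions of Theorem \ref{th2}(b) do not bound $\tau\Dt(\hat\gamma,\gamma^*)$ by any fixed multiple of the right-hand side of \eqref{fast}.
\end{proposition}

Thus the last term of \eqref{max} cannot be deleted. Part (b) concerns general losses, and we do not claim such an example for \eqref{loss}. The maximum version of Theorem \ref{th2} does hold without a sign condition if the $\cJ^{*C}$ term in \eqref{reg} is multiplied by $1-\vartheta$; see the end of Appendix \ref{pf2}.

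\section{Summary}

The noise enters the analysis of the sparse skewed two-part estimator through $2p+3$ linear forms. One sum of Orlicz-function values controls all of them. The error in Theorem \ref{th1} grows at most linearly in this sum, so its mean is all that one needs to know, and Theorem \ref{th2} holds whenever the sum is not too large. Because the loss is nonconvex, a separate guarantee for the pivot and the scales requires further information, such as a lower bound on the Bregman error.

\appendix
\numberwithin{equation}{section}

\section{Technical Details}

\subsection{Basics}\label{basics}

Every admissible $\gamma$ lies in the range of $U=n^{-1/2}I_3\otimes1_n$, whose three columns are orthonormal. Put
\[
w=\|\bar X^T\epsilon_{\bar\eta}\|_\infty,\qquad
z=U^T[\epsilon_{\bar m}^T,\epsilon_\varsigma^T]^T\in\mathbb R^3,\qquad
\xi=\hb-\bb^*,\qquad \delta=\hat\gamma-\gamma^* .
\]
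The criterion \eqref{crit} is no larger at the estimator than at the truth. Rearranging,
\begin{align}
\Err&\le\langle\bar X^T\epsilon_{\bar\eta},\xi\rangle
+\lambda\varrho\big(\|\bb^*\|_{2,1}-\|\hb\|_{2,1}\big)
+\langle Uz-\tau\gamma^*,\delta\rangle-\frac\tau4\|\delta\|_2^2\notag\\
&\le\sqrt2\,w\|\xi\|_{2,1}+\lambda\varrho\big(\|\bb^*\|_{2,1}-\|\hb\|_{2,1}\big)
+\frac2\tau\|z\|_2^2+2\tau\|\gamma^*\|_2^2,\label{basic}
\end{align}
where the second line uses H\"older's inequality and $\langle u,\delta\rangle-\tau\|\delta\|_2^2/4\le\|u\|_2^2/\tau$.

We may take $\psi$ and $\varphi$ to be left-continuous, since passing to left limits preserves their inverses and does not increase the norms. By monotone convergence, $\|Y\|_\psi\le\omega$ then implies $\E\psi(|Y|/\omega)\le1$. Hence, by \eqref{noise}, the variable
\[
S=\frac1p\sum_{k=1}^{2p}\psi\Big(\frac{|\bar X_k^T\epsilon_{\bar\eta}|}{\omega_{\bar\eta}\varrho}\Big)
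+\psi\Big(\frac{|z_1|}{\omega_{\bar m}}\Big)
+\varphi\Big(\frac{|z_2|}{\omega_\varsigma}\Big)
+\varphi\Big(\frac{|z_3|}{\omega_\varsigma}\Big)
\]
satisfies $\E S\le5$. No term exceeds the whole sum. Therefore, whenever $s\ge S$,
\begin{align}\label{path}
w\le\omega_{\bar\eta}\varrho\,\psi^{-1}(ps),\qquad
\frac2\tau\|z\|_2^2+2\tau\|\gamma^*\|_2^2\le R(s).
\end{align}

\subsection{Proof of Theorem \ref{th1}}\label{pf1}

Take $s=1\vee S$. Convexity and $\psi(0)=0$ give $\psi(x/s)\le\psi(x)/s$, and so $\psi^{-1}(ps)\le s\,\psi^{-1}(p)$. Since $\lambda\varrho=Aw\ge\sqrt2\,w$, the triangle inequality bounds the first two terms of \eqref{basic} by $2Aw\|\bb^*\|_{2,1}$. By \eqref{path} and the definitions of $v_\psi$ and $v_\varphi$,
\[
\Err\le2A\,\omega_{\bar\eta}\varrho\,\psi^{-1}(ps)\|\bb^*\|_{2,1}+R(s)\le sB\le(1+S)B .
\]
Taking expectations gives $\E\,\Err^+\le6B$. Inequality \eqref{max} follows because $\Dl\vee\tau\Dt\le2\Dl^++\tau\Dt=2\Err+2\Dl^-$. \qed

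\subsection{Proof of Theorem \ref{th2}}\label{pf2}

(a) By Markov's inequality, $S\le s$ with probability at least $1-5/s$. On this event, \eqref{path} gives $\sqrt2\,w\le\theta\lambda\varrho$. Let $a=\lambda\varrho\|\xi_{\cJ^*}\|_{2,1}$ and $a'=\lambda\varrho\|\xi_{\cJ^{*C}}\|_{2,1}$. The first term of \eqref{basic} is at most $\theta(a+a')$ and the second is at most $a-a'$. Hence
\begin{align}\label{split}
\Err\le(1+\theta)a-(1-\theta)a'+R(s)=(1-\theta)\{(1+\vartheta)a-a'\}+R(s).
\end{align}
By \eqref{reg}, the quantity in braces is at most $\Err+K\lambda^2J^*$. Thus $\theta\Err\le K\lambda^2J^*+R(s)$.

(b) The claim is empty for $p=1$. For $p\ge2$, take $s=p^{cA^q}\ge p$. Then $1+ps\le s^3$, so
\[
\psi^{-1}(s)\le\psi^{-1}(ps)\le(3\log s)^{1/q}=\theta A(\log p)^{1/q}/\sqrt2 .
\]
Part (a) applies, and \eqref{fast} follows because $\theta<1$ and $s\le p^{A^q}$. \qed

\medskip
For the variant mentioned after Proposition \ref{prop}, suppose that $(1+\vartheta)a-(1-\vartheta)a'\le\Dl+K\lambda^2J^*$. Since $\theta\le\vartheta$, \eqref{split} gives $\Err\le\Dl+K\lambda^2J^*+R(s)$. Cancelling $\Dl$ yields $\tau\Dt\le2\{K\lambda^2J^*+R(s)\}$ on the same event.

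\section{Counterexamples}

This appendix proves Proposition \ref{prop}. It is not used in the proofs of the theorems.

\paragraph{Part (a).}
Let $p=N=n$, $X=Z=I_n$, $\varrho=1$ and $\tau=n^{-1/2}$. Take Huber's loss, $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=|t|-1/2$ otherwise. Let $\Phi$ have density $\phi\propto e^{-\rho}$, and let $\mathfrak L(t;\mathcal Y)=\log(1+e^t)-\mathcal Yt$. The truth is $\bb^*=0$, $m^*=0$ and $\sigma^*=\nu^*=1$. Thus $y_i\sim\phi$ and $\mathcal Y_i\sim\mathrm{Ber}(1/2)$, all independent.

Almost surely no $y_i$ is zero, and then $l$ is differentiable at $\mu^*$. The entries of $\epsilon_{\bar\eta}$ are $\rho'(y_i)$ and $\mathcal Y_i-1/2$, so $A/2\le\lambda\le A$. Also $\epsilon_{\bar m}=0$, and
\[
\epsilon_{\varsigma,i}=\tfrac12-y_i\rho'(y_i)1_{y_i<0},\qquad
\epsilon_{\varsigma,n+i}=\tfrac12-y_i\rho'(y_i)1_{y_i>0}.
\]
All entries are centered, by symmetry and the identity $\int_0^\infty t\rho'(t)\phi(t)\,dt=-\int_0^\infty t\phi'(t)\,dt=1/2$. Their variances are finite and free of $n$, and entries from different observations are independent. Hence \eqref{noise} holds for $\psi(x)=\varphi(x)=x^2$ with constants free of $n$. Conditions (i)--(iii) hold with $c_0=c_1=c_2=1$. Since $\|\gamma^*\|_2^2=2n$, the quantity \eqref{orig} is $O(\sqrt n)$.

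Write $F$ for the criterion \eqref{crit}, which is continuous. As $\rho,\mathfrak L\ge0$,
\[
F\ge n\log(\sigma\wedge\nu)+\lambda\|\bb\|_{2,1}+\frac{\tau n}2(m^2+\sigma^{-2}+\nu^{-2}).
\]
On a sublevel set of $F$, this bounds $\bb$, $m$, $1/\sigma$ and $1/\nu$. The logarithmic term in \eqref{loss} then bounds $\sigma$ and $\nu$. So sublevel sets are compact, and a minimizer exists.

At the interpolating point $\beta=y$, $b=0$, $m=0$, $\sigma=\nu=n^{-1/4}$, we have
\[
F=-\frac n4\log n+n\log2+\lambda\|y\|_1+n .
\]
Comparing the last two displays gives $\hat\sigma\wedge\hat\nu\le n^{-1/4}\exp(2+A\|y\|_1/n)$. With probability at least $1/2$, we have $\|y\|_1/n\le2\E|y_1|$. On this event, with $\kappa=\exp(-2-2A\,\E|y_1|)$ and $n$ large,
\[
\tau\Dt(\hat\gamma,\gamma^*)\ge\frac{\sqrt n}2(\kappa n^{1/4}-1)^2\ge\frac{\kappa^2n}8 .
\]
Therefore $\E\,\tau\Dt(\hat\gamma,\gamma^*)\ge\kappa^2n/16$.

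\paragraph{Part (b).}
Let $\bar X$ have $(1,1)$ entry one and all other entries zero. Take $\varrho=1$, $\bb^*=0$, $\omega_{\bar\eta}=(\log2)^{-1/q}$, and any $p\ge2$. The $\lambda$ of Theorem \ref{th2}(b) then satisfies $\lambda\ge A\ge1$.

For $L\ge2$, let $\gamma^\circ=L1_{3n}$, choose $T>2\vee(\tau\|\gamma^\circ\|_2^2/2)$, and put $\mu^\circ=(Te_1,\gamma^\circ)$, where $e_1$ is the first coordinate vector. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one at $\mu^\circ$ and vanishes outside the unit ball around $\mu^\circ$. Define
\[
l(\mu)=-\bar\eta_1\{1+\lambda\chi(\mu)\}.
\]
Then $\epsilon_{\bar\eta}=e_1$ and the other noises vanish, so \eqref{noise} holds, say with $\varphi=\psi$. Also $\Dl(\mu,\mu^*)=-\lambda\beta_1\chi(\mu)\ge-\lambda\|\bb\|_{2,1}$, which is \eqref{reg}.

The criterion is nonnegative outside the ball. At $\bb=Te_1$, $\gamma=\gamma^\circ$ it equals $-T+\tau\|\gamma^\circ\|_2^2/2<0$. Its minimum is therefore attained, and $\|\hat\gamma-\gamma^\circ\|_2\le1$. As $L\to\infty$, $\tau\Dt(\hat\gamma,\gamma^*)$ diverges while the right-hand side of \eqref{fast} stays fixed. \qed

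\end{document}
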